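# The Price of Collusion-Resilient Norm Monitoring with Random, Fallible Monitors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the token-based norm monitoring of Alechina, Halpern, Kash and Logan when a check can overlook a violation, so that a post may need several checks. Monitors, and those who pay them, are drawn independently at random. Each monitor checks once per call, monitors are not fined, tokens have a constant value, and colluding agents share what they learn. Suppose that a coalition supplies a fraction γ of the monitors and pays a fraction φ ≤ γ of the rewards. We determine exactly the least expected reward that keeps it honest, for every probability of missing a violation.

The answer changes sharply at φ = γ. If φ < γ, the reward is exponential in the number of checks. With a fixed budget and checks of cost α, the best miss probability is then Θ(α^θ), for an explicit θ. If φ = γ, the reward is linear in the number of checks, and the best miss probability is exp(−Θ(1/α)). We also determine, up to constant factors, when deliberate violations can be deterred in a system that also has accidental ones.

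## 1 Introduction

An open multi-agent system (MAS) that wants its norms enforced can ask its members to check one another. Since checking is costly and cannot be observed, they must be rewarded for it. Alechina, Halpern, Kash and Logan [2016; 2018], henceforth AHKL, propose using tokens. A random volunteer checks each post and earns a bounty for finding a violation. The bounty is paid by a second random agent, a device introduced to keep the supply of tokens constant. The posting fee equals the expected bounty.

AHKL assume that a check never misses a violation. They remark that their approach extends to checks that succeed with probability ρ, and they argue separately that it resists coalitions. In this paper, we ask how far these two properties can be had together.

With one fallible monitor, a fraction 1 − ρ of the bad posts get through. The natural remedy is to call further monitors, with larger bounties as a violation becomes less likely. Without collusion this costs no more than the checks themselves. A coalition, however, may be called again later. It can skip a check, or sit on evidence, in the hope of collecting a larger bounty. The designer has many possible responses: it can hide a monitor's position, randomise the number of checks, keep circulating a post after it is caught, or make rewards depend on all the reports.

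We optimise over all of these at once, in the model of Section 2. There, monitors and payers are independent random draws, a call allows one check, rewards are nonnegative, and tokens have a constant value. Suppose that a coalition supplies each monitor with probability γ < 1 and pays each reward with probability φ ≤ γ. We show that the least expected reward for L checks is an explicit quantity of order

$$\alpha(1+\lambda+\dots+\lambda^{L-1}),\qquad\text{where}\quad \lambda=1+\frac{\gamma-\varphi}{1-\varphi}\cdot\frac{\rho}{1-\rho}.$$

It is attained by a public schedule of increasing bounties, which we call a *ladder*.

The choice of payer therefore matters a great deal. If a bank pays, or if the coalition pays any fixed fraction less than its share, the cost is exponential in L. If payers and monitors are drawn from the same distribution, the cost is linear. AHKL's random payer can thus give an exponential saving. Their own rule does not secure the saving, since it takes monitors from the poor and payers from the rich.

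We then add deliberate violations worth κ to the poster. For a given coalition with φ < γ, these can be deterred at an affordable price exactly when the rate of *accidental* violations is, up to a constant factor, at least α times an explicit power of κ. We also implement ladders for accidental violations as exact equilibria of the repeated game, for a fixed population of patient agents. Finally, for coalitions that pay nothing, we extend the lower bound to approximate equilibria and to monitors chosen by name.

## 2 Incentivising Fallible Monitors

We first describe a single round, in which one agent, the *poster*, submits a post. The parameters are:

- the probability $b\in(0,1)$ that the post is bad, a fact unknown to the poster;
- the utility 1 that the poster gets if the post is published;
- the cost $\alpha\in(0,1)$ of a check;
- the probability $\rho\in(0,1)$ that a check of a bad post yields evidence, independently of other checks.

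A good post never yields evidence. Evidence can be copied but not forged. We write $q=1-\rho$ and $c=\alpha(1-b)/b$.

A *mechanism* draws a private seed from a finite set and then makes a bounded number of *calls*, one after another. In a call, a monitor is drawn from a fixed distribution, independently of everything else, and is sent a private message. The monitor may check the post once, unobserved, and replies either with evidence or with "nothing". Only called agents can check.

When the mechanism stops, the post is published if and only if no evidence was reported. Each call is assigned a nonnegative reward, which is paid by a *payer* drawn independently from a second fixed distribution. The payer may be an agent or the normative organisation that runs the MAS. Messages, stopping and rewards can depend in any way on the seed and on which replies contained evidence, but not on the agents' names.

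The poster is neither a monitor nor a payer in its own round. It pays a flat fee, which does not affect incentives and which we omit from payoffs. A token is worth one unit of utility; Section 2.3 shows how this value can be sustained.

Play is *honest* if every monitor checks and reports what it finds. Under honest play, the *miss probability* $\eta$ is the probability that a bad post is published, and the *price* $P$ is the expected total reward. If the fee is to cover the price, as in AHKL, the price cannot exceed 1, the value of a post.

Members of a coalition share all they learn between calls, including evidence. A mechanism is *resilient against* a coalition if no joint deviation from honest play increases the members' total expected payoff. It is *m-resilient* if this holds for every coalition of at most $m$ agents. (Abraham et al. [2006] require that no single member gain. That is a stronger requirement, so our lower bounds apply to it too.)

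A coalition has *type* $(\gamma,\varphi)$ if a monitor belongs to it with probability $\gamma$ and a payer belongs to it with probability $\varphi$. Throughout, $C$ is a coalition that excludes the poster and has $0<\gamma<1$ and $0\le\varphi\le\gamma$. Define

$$\xi=\frac{\gamma-\varphi}{1-\varphi},\qquad \lambda=1+\frac{\xi\rho}{q},\qquad S_L=\sum_{j=0}^{L-1}\lambda^j .$$

We call $\xi$ the *excess* of the coalition. Note that $q\lambda=q+\xi\rho<1$. When $\xi>0$, let

$$\theta=\frac{\ln(1/q)}{\ln\lambda}>1 .$$

### 2.1 Unintentional Violation

A monitor who knows that $j-1$ checks have found nothing is just willing to check if success is worth

$$Z_j=\frac{\alpha+c\,q^{1-j}}{\rho}.$$

For a coalition, a success is worth the bounty, less its own share of the bill, less what it would have gained had the search continued. The last of these terms ties each bounty to the later ones.

The *ladder* with length $L\ge1$ and margin $v\ge0$ calls up to $L$ monitors, tells each its position, and stops at the first report. A report at position $j$ earns

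$$W_j=\frac{\alpha}{\rho}+(q\lambda)^{L-j}\left(\frac{Z_L+v}{1-\varphi}-\frac{\alpha}{\rho}\right),$$

and nothing else is paid. The margin is needed only against coalitions containing the poster, which lose the post by reporting it. Let

$$P_L=\alpha\left[\frac{1-b+b\varphi q^{L-1}}{1-\varphi}\,S_L+\frac{b(1-q^L)}{\rho}\right],\qquad P_0=0 .$$

**Lemma 1.** *The ladder has miss probability $q^L$ and price $P_L+b\rho v\,q^{L-1}S_L/(1-\varphi)$. It is resilient against every coalition whose share of the payments is at most $\varphi$, whose excess is at most $\xi$, and whose utility from the publication of a bad post lies in $[0,v]$.*

For example, suppose that monitors are uniform among the $n-1$ agents other than the poster, and let $\gamma=m/(n-1)$. The ladder with $v=1$ and $\varphi=0$ is $m$-resilient when the organisation pays. The ladder with $v=1$ and $\varphi=\gamma$ is $m$-resilient when the payer is uniform among the same $n-1$ agents.

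Our main result is that no mechanism improves on a randomly chosen ladder.

**Theorem 2.** *There is a mechanism that is resilient against $C$, with miss probability at most $\eta$ and price at most $P$, if and only if there is a bounded random integer $L\ge0$ such that*

$$\mathbb E\,q^L\le\eta\qquad\text{and}\qquad \mathbb E\,P_L\le P .$$

The proofs of Lemma 1 and Theorem 2 are in Section 6. The main difficulty in the lower bound is that a coalition that pays part of each reward can be punished for shirking, by rewarding others. We overcome this by having the coalition skip each check with probability $\xi/\gamma$. At that rate, a monitor who reports belongs to the coalition with probability exactly $\varphi$, so no reward rule can take tokens from the coalition in expectation.

**Corollary 3.** *Fix $b,\rho,\gamma,\varphi$ and a budget $B>0$. Let $\eta^*(\alpha)$ be the infimum of the miss probabilities of mechanisms that are resilient against $C$ and have price at most $B$. As $\alpha\to0$,*

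$$\eta^*(\alpha)=\Theta(\alpha^\theta)\quad\text{if }\varphi<\gamma,\qquad\qquad \ln\frac1{\eta^*(\alpha)}\sim\frac{(1-\gamma)B\ln(1/q)}{(1-b)\,\alpha}\quad\text{if }\varphi=\gamma .$$

*Both rates are attained by ladders with margin 1.*

**Proof.** Theorem 2 gives $P\ge\alpha(1-b)\,\mathbb E S_L/(1-\varphi)$. If $\varphi<\gamma$, then $q^L=(\lambda^L)^{-\theta}$ and $\lambda^L=1+(\lambda-1)S_L$. By Jensen's inequality,

$$\eta\ \ge\ \left(1+\frac{(\gamma-\varphi)\rho P}{q(1-b)\alpha}\right)^{-\theta}. \tag{1}$$

If $\varphi=\gamma$, then $S_L=L$, and we use $\eta\ge q^{\mathbb E L}$.

Conversely, the ladder with margin 1 has price $\alpha(1-b)S_L/(1-\varphi)+O(\alpha)+O(L(q\lambda)^L)$. The last term tends to 0 as $L$ grows, so the longest such ladder within the budget attains both rates. ∎

### 2.2 Strategic Violation

Now give the poster a second option. Instead of an ordinary post, which is still bad by accident with probability $b$, it may submit a deliberately bad one. Such a post is worth $\kappa$ if published, and the poster holds the evidence against it from the start. A mechanism *deters* $C$ if honest play, with no deliberate violation, is resilient both against $C$ and against $C$ together with the poster.

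Two requirements now conflict. There must be enough checks that a deliberate violation rarely survives. But more checks need larger bounties, and a large bounty tempts the coalition to post something bad and then report it. Accidental violations ease the conflict, because bounties can be smaller when they are won more often.

**Theorem 4.** *Let $b\le1/2$ and $\kappa\ge4$, and put*

$$A=\begin{cases} b\,\kappa^{-1/(\theta-1)} & \text{if }\varphi<\gamma,\\[2pt] \min\{b,\ 1/\ln\kappa\} & \text{if }\varphi=\gamma.\end{cases}$$

*There are constants $c_1,c_2>0$, depending only on $\rho,\gamma,\varphi$, with the following properties. If $\alpha\le c_1A$, a ladder of price at most $1/2$ deters $C$. If $\alpha>c_2A$, no mechanism of price at most 1 deters $C$.*

The proof is in Section 6.

### 2.3 Giving Tokens Their Value

In AHKL's repeated game, tokens have no intrinsic value. One of $n$ agents is chosen uniformly to post in each round, utility comes only from posting and checking, and round $t$ is discounted by $\delta^{t/n}$. Ladders can be run in this game using divisible tokens that bear interest.

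**Theorem 5.** *Fix a population of $n$ agents, with unintentional violations. Let monitors be uniform among the agents other than the poster, and let the payer be either uniform among them or the organisation. Take a ladder that is $m$-resilient in a single round and gives the agents positive expected total utility from posting and checking. For all $\delta$ close enough to 1, there is a token system in which honest play is exactly $m$-resilient in the repeated game. The long-run expected fraction of rounds in which it does not run the ladder is $O(\sqrt{1-\delta})$.*

The constant depends on $n$ and the ladder. The construction is in Section 6.

### 2.4 Open Systems

In AHKL's mechanism, volunteers hold fewer than $k$ tokens and payers hold at least $1/b$. Newcomers start with no tokens, so a coalition of newcomers has $\varphi=0$. In their simulations $k=1/b=5$, and then *every* coalition of volunteers has $\varphi=0$. If these two pools are kept and further checks are added, the price is exponential in the number of checks. To obtain the linear price, an agent who volunteers to monitor should thereby also volunteer to pay.

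For $\varphi=0$, inequality (1) does not need tokens to have a constant value. It suffices that the coalition's value for its rewards lie between 0 and the number of tokens received, as is natural when a token buys one post. We verify this after the proof of Theorem 2.

### 2.5 Robustness

AHKL use approximate equilibria, so one may ask whether the barrier is due to exact resilience. For a coalition that pays nothing, a polynomial barrier remains even if it may gain the cost of a whole check in every round.

**Proposition 6.** *Let $\varphi=0$. If a mechanism has price at most 1 and no deviation gains $C$ more than $\alpha$, then $\eta\ge c_3\,\alpha^{1/\gamma}$, where $c_3>0$ depends only on $b,\rho,\gamma$.*

One may also ask whether it helps to choose monitors more cleverly, for instance by never calling anyone twice.

**Proposition 7.** *Suppose that the organisation pays, and that the mechanism may choose and reward monitors by name from a pool of $n$ volunteers. Suppose that it is $m$-resilient, where $2\le m\le n$. If $L$ is the number of calls on a good post, then $\eta=\mathbb E\,q^L$ and*

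$$P\ge\alpha(1-b)\,\mathbb E\sum_{j=0}^{L-1}w_j,\qquad\text{where}\quad w_j=\sum_{s=0}^{\min(j,\,m-1)}\binom js\Big(\frac\rho q\Big)^s\prod_{i=1}^s\frac{m-i}{n-i}.$$

As $n\to\infty$ with $m/n\to\gamma$, each $w_j$ tends to $(1+\gamma\rho/q)^j$. This is the growth rate in Theorem 2. Both propositions are proved in Section 6.

## 3 Numerical Examples

The effect is large for moderate parameters. The table gives $P_L/\alpha$ for $b=1/5$, $\rho=1/2$ and $\gamma=1/4$. The expected number of checks is shown for comparison, since it is what the rewards must cover when there is no collusion.

| $L$ | expected checks | $\varphi=1/4$ | $\varphi=1/8$ | $\varphi=0$ |
|---|---|---|---|---|
| 10 | 8.4 | 11.1 | 18.3 | 27.0 |
| 20 | 16.4 | 21.7 | 86.5 | 274.8 |
| 40 | 32.4 | 43.1 | 1,330 | 24,071 |

Take $\alpha=0.01$ and a budget of $0.8$. If $\varphi=0$, inequality (1) shows that no resilient mechanism reaches a miss probability of $2^{-15}$. If $\varphi=1/4$, a ladder reaches $2^{-74}$.

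## 4 Related Work

The setting, the bounty for evidence and the random payer are due to AHKL, who build on the scrip systems of Friedman et al. [2006]. In discussing deliberate bad posts, AHKL observe that a coalition gains nothing from a bounty that it is as likely to pay as to receive. That observation is the origin of our case $\varphi=\gamma$. We add repeated fallible checks, unequal shares, and matching lower bounds. Alechina et al. [2017] use peer prediction for norms on which monitors can legitimately disagree, and obtain a mechanism robust against collusion. Our violations have objective evidence.

The closest technical work concerns contracts for experimentation. Bergemann and Hege [1998] show that an agent who secretly shirks stays more optimistic than the principal, and must therefore be paid a rent; see also Hörner and Samuelson [2013] and Halac et al. [2016]. Li [2026] studies such contracts when the agent's findings are private. The single-agent problem corresponds to the limiting case $\gamma=1$, $\varphi=0$, and inequality (2) below is the familiar local constraint from that literature. Halac et al. [2017] study prizes and disclosure for several competing experimenters. We are not aware of an earlier exact solution for a hidden coalition that holds a random part of the positions and pays part of the rewards.

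Collusion among paid checkers is also studied in outsourced computation [Belenkiy et al., 2008; Fernández Anta et al., 2013], and bribery in blockchain alerting [Mouallem et al., 2026]. These mechanisms can penalise the checkers. Another approach is to plant violations for monitors to find [Rahman, 2012; Teutsch and Reitwießner, 2019]. Our mechanisms cannot manufacture posts, and our lower bounds do not address that approach.

Two of our tools are standard. The interpolation in the proof of Theorem 2 is a form of the performance-difference argument of Kakade and Langford [2002]. Theorem 5 uses promised future utility in place of money, as in Spear and Srivastava [1987] and Fudenberg et al. [1994].

## 5 Conclusion

For randomly drawn monitors and payers, with constant token values and no fines, we have found the exact price of making fallible monitoring resilient against a coalition that pays at most its share. The price is linear in the number of checks if the coalition pays its full share, and exponential otherwise.

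Our lower bounds rely on colluders being able to confer between calls, and our ladders rely on each call allowing only one check. We also assume that all violations are equally hard to find. We leave the optimal mechanism for violations of varying difficulty open.

## 6 Appendix: Proofs

### Proof of Lemma 1

Write $W_j=\alpha/\rho+X_j$. Then $X_j=q\lambda X_{j+1}\ge0$ and $\rho X_L=(cq^{1-L}+\varphi\alpha+\rho v)/(1-\varphi)$. The price is

$$b\sum_{j=1}^Lq^{j-1}\rho W_j=\frac{b\alpha(1-q^L)}{\rho}+b\rho X_Lq^{L-1}S_L,$$

which is the stated expression. The miss probability is clearly $q^L$.

Consider a coalition of type $(\gamma',\varphi')$ with $\varphi'\le\varphi$ and excess $\xi'\le\xi$, which gets $v'\le v$ if a bad post is published. A report of its own at position $j$ nets it $R_j=(1-\varphi')W_j$.

Condition on a bad post reaching position $j$. Let $G_j$ be the coalition's expected payoff from then on under honest play. Let $H_j$ be its payoff if it already holds evidence and reports at its next call without checking. Then $G_{L+1}=H_{L+1}=v'$, and

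$$\begin{aligned}
G_j&=\gamma'(\rho R_j-\alpha+qG_{j+1})+(1-\gamma')(-\rho\varphi'W_j+qG_{j+1}),\\
H_j&=\gamma'R_j+(1-\gamma')(-\rho\varphi'W_j+qH_{j+1}).
\end{aligned}$$

Put $M_j=R_j-G_{j+1}$. We have $M_L\ge Z_L$. For $j<L$, the recursion for $G$ gives

$$\begin{aligned}
M_j-qM_{j+1}-\alpha&=(1-\varphi')\big[W_j-(q+\xi'\rho)W_{j+1}-(1-\xi')\alpha\big]\\
&=(1-\varphi')(\xi-\xi')\rho X_{j+1}\ \ge\ 0 .
\end{aligned}$$

Since $Z_j=qZ_{j+1}+\alpha$, it follows that $M_j\ge Z_j$ for all $j$.

*Withholding evidence does not pay.* Let $D_j=H_j-G_j$. Then $D_{L+1}=0\le M_L$ and

$$D_j=\gamma'(qM_j+\alpha)+(1-\gamma')qD_{j+1}.$$

If $j\ge2$ and $D_{j+1}\le M_j$, then $D_j\le qM_j+\alpha\le M_{j-1}$. By induction $D_{j+1}\le M_j$, that is, $H_{j+1}\le R_j$, for every $j$.

*Skipping a check does not pay.* Suppose that the coalition is called at position $j$ and has no evidence. It knows the number $s\le j-1$ of checks actually made so far. Its gain from checking rather than skipping, with honest play afterwards, is a positive multiple of

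$$bq^s(\rho M_j-\alpha)-(1-b)\alpha\ \ge\ bc\,q^{s+1-j}-(1-b)\alpha\ \ge\ 0 .$$

Thus consider the strategy that reports evidence at the first opportunity and otherwise checks. It has no profitable one-step deviation at any history. The horizon is finite, so it is optimal. ∎

### Proof of Theorem 2

For sufficiency, draw $L$, announce it, and run the ladder of length $L$ and margin 0. If $L=0$, make no calls.

For necessity, take a mechanism that is resilient against $C$ and makes at most $K$ calls.

**Step 1: calls stop at the first report.** Every pattern of replies is possible on a bad post. Suppose that, for some seed, a call can follow the first report. With positive probability, both the reporter and the next monitor belong to $C$. The latter can then skip its check and submit the copied evidence with probability $\rho$. This saves $\alpha$ and leaves the distribution of rewards unchanged, contradicting resilience.

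So the seed determines a number $L$, and the mechanism stops after the first report or after $L$ calls. Its miss probability is $\mathbb E\,q^L$. Let $I_j$ indicate that the $j$th draw is in $C$, and let $N=I_1+\dots+I_L$. This is the number of calls that $C$ receives on a good post.

**Step 2: skipping one check.** Let $V_i$ be the expected payoff of $C$ on a bad post if it answers its first $i$ calls with "nothing", without checking, and is honest afterwards. We claim that

$$V_{i-1}-V_i\ \ge\ c\,q^{1-i}\Pr(N\ge i). \tag{2}$$

Consider the deviation that skips only the $i$th call to $C$. On a good post it changes no reply and saves $\alpha\Pr(N\ge i)$.

For a bad post, draw in advance the outcome of a check at each of the successive calls to $C$. These outcomes are independent of the seed, the names and the outsiders' checks. If one of the first $i-1$ is a success, the $i$th call never happens, and the deviation has no effect. With probability $q^{i-1}$, they are all failures. In that case honest play yields $V_{i-1}$ and the deviation yields $V_i$, each less the same expected cost of earlier checks. Resilience therefore requires

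$$(1-b)\alpha\Pr(N\ge i)\le bq^{i-1}(V_{i-1}-V_i),$$

which is (2).

**Step 3: skipping at random.** For $x\in[0,\gamma]$, let $t=1-x/\gamma$. Suppose that $C$ is honest at each call independently with probability $t$, and otherwise skips the check. On a bad post, let $U(x)$ be its expected payoff, and let $g(x)$ be the expected total reward to all monitors. Write $\lambda_x=1+x\rho/q$ and $S_L(x)=\sum_{j<L}\lambda_x^j$.

Pass from honest play to this strategy by randomising at the first $i$ calls to $C$, for $i=0,1,\dots,K$. Again draw all the coins of $C$ in advance. Strategies $i-1$ and $i$ can differ only if the first $i-1$ calls would produce no report and the $i$th coin says to skip. This event has probability $(1-t\rho)^{i-1}(1-t)$. Conditional on it, the payoffs differ by $V_{i-1}-V_i$.

Put $y=(1-t\rho)/q$, and note that $1-\gamma+\gamma y=\lambda_x$. Using (2) and the independence of the $I_j$ from one another and from $L$,

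$$\begin{aligned}
U(0)-U(x)&\ge(1-t)\,c\sum_{i\ge1}y^{i-1}\Pr(N\ge i)\\
&=(1-t)\,c\ \mathbb E\sum_{j=1}^LI_j\,y^{I_1+\dots+I_{j-1}}\ =\ x\,c\ \mathbb E S_L(x).
\end{aligned}\tag{3}$$

**Step 4: what random skipping guarantees.** Under the strategy of Step 3, each call on a bad post produces a report independently with probability $\rho(1-x)=1-q\lambda_x$. Condition on the seed and all the replies. By Bayes' rule, a monitor who reported belongs to $C$ with probability

$$\varphi_x=\frac{\gamma-x}{1-x}\le\gamma .$$

A monitor who did not report belongs to $C$ with probability $\gamma(1-t\rho)/(1-(1-x)\rho)$. This is at least $\gamma$, because $t\le1-x$. Rewards are nonnegative and are determined by the seed and the replies. Hence $C$ expects to receive at least $\varphi_xg(x)$, and it expects to pay $\varphi g(x)$.

Let $h=\alpha\,\mathbb E(1-q^L)/\rho$. The expected cost of the checks made by $C$ is

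$$\alpha(\gamma-x)\,\mathbb E\sum_{j<L}(q\lambda_x)^j=\alpha\varphi_x\,\mathbb E\,\frac{1-q^L\lambda_x^L}{\rho}=\varphi_xh-\alpha\varphi_xx\,\mathbb E\big[q^{L-1}S_L(x)\big].$$

Therefore

$$U(x)\ \ge\ (\varphi_x-\varphi)g(x)-\varphi_xh+\alpha\varphi_xx\,\mathbb E\big[q^{L-1}S_L(x)\big]. \tag{4}$$

At $x=0$, both conditional probabilities equal $\gamma$, so $U(0)=(\gamma-\varphi)g(0)-\gamma h$ exactly.

**Step 5: choosing the rate.** Substitute (4) and the value of $U(0)$ into (3). Use $\gamma-\varphi_x=x(1-\varphi_x)$ and divide by $x$. For $0<x\le\gamma$, we obtain

$$(1-\varphi_x)\big(g(0)-h\big)+\frac{\varphi_x-\varphi}{x}\big(g(0)-g(x)\big)\ \ge\ \mathbb E\big[(c+\alpha\varphi_xq^{L-1})S_L(x)\big].$$

If $\varphi<\gamma$, take $x=\xi$. Then $\varphi_x=\varphi$, and the second term vanishes. If $\varphi=\gamma$, let $x\to0$. The second term tends to 0, since $(\varphi_x-\gamma)/x=-(1-\varphi_x)$ is bounded and $g$ is a polynomial. In both cases

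$$(1-\varphi)\big(g(0)-h\big)\ge\mathbb E\big[(c+\alpha\varphi q^{L-1})S_L\big],$$

which rearranges to

$$b\,g(0)\ge\mathbb E P_L. \tag{5}$$

Rewards on good posts are nonnegative, so the price is at least $b\,g(0)$. ∎

To verify the claim in Section 2.4, note that Steps 1–3 do not use the linearity of token values. Under the assumption made there, $U(\gamma)\ge0$ and $U(0)\le\gamma g(0)$. Then (3) gives $g(0)\ge c\,\mathbb E S_L$, which is all that (1) needs.

### Proof of Theorem 4

Implied constants depend only on $\rho,\gamma,\varphi$. Let $C^+$ be $C$ together with the poster.

*Lower bound.* Suppose that a mechanism of price at most 1 deters $C$. The proof of Theorem 2 applies, and we keep its notation. Honest play gives $C^+$ at most 2, so no deviation can give it more than 2. After a deliberate violation, $C^+$ can imitate any checking strategy at no cost, because it holds the evidence.

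First let it imitate the strategy of Step 3 with $x=\xi$. By Step 4, its expected net transfer is nonnegative. The post is published with probability $\mathbb E(q\lambda)^L$. Hence

$$(q\lambda)^{\mathbb E L}\le\mathbb E(q\lambda)^L\le2/\kappa. \tag{6}$$

Suppose that $\varphi<\gamma$. Imitating honest play shows that $(\gamma-\varphi)g(0)\le2$. Since $q\lambda=\lambda^{1-\theta}$, inequalities (5) and (6) and Jensen's inequality give

$$g(0)\ \ge\ c\,\mathbb E S_L\ \ge\ \frac{\alpha}{2b}\cdot\frac{(\kappa/2)^{1/(\theta-1)}-1}{\lambda-1}.$$

As $\kappa\ge4$, it follows that $\alpha=O(b\kappa^{-1/(\theta-1)})$.

Suppose that $\varphi=\gamma$. By (5), we have $1\ge\alpha\,\mathbb E L/2$, so (6) gives $\alpha=O(1/\ln\kappa)$. Next, let $F$ be the expected net transfer to $C$ on a bad post if it reports at its first call. A deliberate violation makes this available to $C^+$, so $F\le2$. Conditioning on the outcome of the coalition's first check gives $V_0\le\rho F+qV_1$. By (2),

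$$F\ \ge\ V_0+\frac q\rho(V_0-V_1)\ \ge\ V_0+\frac{qc}{\rho}\Pr(N\ge1).$$

Here $V_0=-\gamma h\ge-1/\rho$. By (6), $\Pr(L=0)\le1/2$, so $\Pr(N\ge1)\ge\gamma/2$. Thus $c=O(1)$, that is, $\alpha=O(b)$.

*Upper bound.* Use the ladder with margin $\kappa$ and the least length $L$ such that $\kappa q^{L-1}S_L\le(1-\varphi)/4$. If $\varphi<\gamma$, then $q^{L-1}S_L=\Theta((q\lambda)^L)$, so $\lambda^L$ and $S_L$ are $O(\kappa^{1/(\theta-1)})$. If $\varphi=\gamma$, then $\lambda=1$ and $S_L=L=O(\ln\kappa)$. In both cases, $\alpha\lambda^L/b$ and $\alpha S_L$ are $O(\alpha/A)$.

By Lemma 1, the price is at most $1/8+O(\alpha/A)$, and the ladder is resilient against $C$ and $C^+$ on ordinary posts. An ordinary post gives $C^+$ at least $1-b-\alpha L\ge1/2-O(\alpha/A)$.

By the proof of Lemma 1 with $v'=\kappa$, a deliberate violation gives $C^+$ at most $H_1\le W_1$. Since $q^{L-1}Z_L\le\alpha/(b\rho)$ and $\lambda^{L-1}\le S_L$,

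$$W_1\le\frac{\kappa q^{L-1}S_L}{1-\varphi}+O(\alpha\lambda^L/b)\le\frac14+O(\alpha/A).$$

It remains only to take $c_1$ small enough. ∎

### Proof of Theorem 5

Let $u\in(0,1)$ be the expected total utility of a ladder round. Set the fee equal to the price. It goes to the organisation if the organisation pays the rewards, and otherwise to a uniformly chosen agent other than the poster. By symmetry, under honest play each agent has expected transfer 0 and expected utility $u/n$, evaluated before the poster is drawn. Let $J\ge1$ bound the absolute transfer to any agent in a ladder round.

Put $d=\delta^{1/n}$ and $Y=(1-d)^{-1/2}$. Each agent starts with $Y$ tokens. If agent $i$ has balance $x_i$ and receives net transfer $\tau_i$, its next balance is $(x_i+\tau_i)/d$. There are two kinds of round:

- If all balances lie in $[J,2Y]$, the ladder is run.
- Otherwise the round is a *rebalancing* round. There is no monitoring, and the chosen agent may post if and only if its balance exceeds $Y$. Each agent $i$ receives $\tau_i=(u-\mathbf 1[x_i>Y])/n$.

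In both kinds, each agent's expected utility plus transfer is $u/n$ under honest play.

For $d$ near 1, balances stay in $[0,3Y]$ whatever the agents do. This is immediate in a ladder round, and for an agent with $x_i\le Y$ in a rebalancing round. For an agent with $x_i>Y$, rebalancing lowers the balance, by less than 1, because $(1-d)x_i\le3/Y<(1-u)/n$.

Since balances are bounded, the update rule telescopes to $\sum_td^t\tau_i^t=-Y$ on every path. So if $u_i^t$ is the utility of $i$ in round $t$,

$$\sum_td^tu_i^t=Y+\sum_td^t(u_i^t+\tau_i^t).$$

Take a coalition of size $s\le m$. After any history, its expected utility plus transfer in the current round is at most $su/n$. In a ladder round this is one-round resilience, and in a rebalancing round there is nothing to gain. Honest play attains the bound in every round, so it is optimal.

Finally, let $\Phi=\sum_i(x_i-Y)^2$. A balance changes by $\tau_i+O(1/Y)$ in a round. Under honest play, the expected change in $\Phi$ is therefore $2\sum_i(x_i-Y)\,\mathbb E\tau_i+O(1)$. In a ladder round, the sum is zero. In a rebalancing round, every term is nonpositive and some agent has $|x_i-Y|\ge Y-J$, so the sum is $-\Omega(Y)$. As $\Phi$ is nonnegative, the long-run expected fraction of rebalancing rounds is $O(1/Y)=O(\sqrt{1-\delta})$. ∎

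### Proof of Proposition 6

Calls may now continue after a report. Define $L$ and $N$ by the run in which every reply is "nothing". We still have $\eta=\mathbb E\,q^L$ and $\mathbb E N=\gamma\,\mathbb E L$.

Let $i\ge1$ be least such that $q^i\le\alpha$. Let $Q$ be the expected reward to $C$ on a bad post if it replies "nothing" to its first $i$ calls, and then reports at each later call independently with probability $\rho$.

The coalition can check at its first call only, follow this pattern if it finds evidence, and otherwise always reply "nothing". This yields at least $b\rho Q-\alpha$. Honest play yields at most 1, so $b\rho Q\le1+2\alpha\le3$.

The coalition can also play honestly, except that it gives up if its first $i$ checks all fail. On a good post this saves $\alpha\,\mathbb E(N-i)^+$. On a bad post it loses at most $q^iQ$. Hence

$$(1-b)\,\alpha\,\mathbb E(N-i)^+\le\alpha+bq^iQ\le\alpha(1+3/\rho).$$

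Thus $\gamma\,\mathbb E L\le i+O(1)$. Since $q^i>q\alpha$, we get $\eta\ge q^{\mathbb E L}=\Omega(\alpha^{1/\gamma})$. ∎

### Proof of Proposition 7

Step 1 of the proof of Theorem 2 applies to the coalition formed by the reporter and the next monitor. So the seed determines a list $a_1,\dots,a_L$ of monitors, called in order until one reports, and $\eta=\mathbb E\,q^L$.

Step 2 applies to every set $C$ of $m$ volunteers. Sum (2) over $i\le K$ and use $V_K\ge0$. The expected reward to $C$ on a bad post is then at least

$$c\ \mathbb E\sum_{j=0}^{L-1}\mathbf 1[a_{j+1}\in C]\prod_{l=1}^{j}\Big(1+\frac\rho q\,\mathbf 1[a_l\in C]\Big).$$

Average over a uniformly random $C$ of size $m$. The average reward is at most $(m/n)P/b$. Given that $a_{j+1}\in C$, any $s<m$ specified entries of the list all lie in $C$ with probability at least $\prod_{i=1}^s(m-i)/(n-i)$, since repeated names only increase this probability. Expanding the product shows that the displayed expression averages to at least $(m/n)\,c\,\mathbb E\sum_{j<L}w_j$. ∎
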